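# Convex losses for the censored Weibull AFT model with unknown scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized Weibull likelihood used by AFTNet is not jointly convex in the regression coefficients and the scale. We ask whether another loss can be jointly convex and still Fisher consistent under unknown right censoring. With one subject per term the answer is no: for a class of errors containing the Weibull, log-normal and log-logistic models, every such loss is constant. We then determine all such losses that depend on the difference of two residuals. In the Weibull model they are mixtures of shifted Gehan losses, and they can identify the scale. In every other model of the class only Gehan's loss survives, and it does not involve the scale. With the lasso and Laplacian penalties, a shifted loss estimates coefficients and scale by one quadratic program. We prove a finite-sample error bound that needs no knowledge of the scale or the censoring law and tolerates corrupted outcomes.

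## 1 Introduction

Genomic survival studies record thousands of expression levels on a few hundred patients, so their regression models are usually fitted with penalties. Angelini et al. (2024) proposed AFTNet, which adds a lasso and a graph Laplacian penalty to the negative log-likelihood of the Weibull accelerated failure time (AFT) model. This loss is convex in the coefficients $\beta$, but not jointly in $\beta$ and the scale $\sigma$. Their error bound therefore rests on a known $\ell_1$ radius and on a positive definite expected Hessian throughout a large ball. Their algorithm avoids joint minimization by taking $\sigma$ from a fit without covariates.

For uncensored data there is a classical remedy. The concomitant loss of Huber (1981) is jointly convex and Fisher consistent, and it underlies the square-root and scaled lasso (Belloni et al., 2011; Sun and Zhang, 2012). Van de Geer et al. (2025) obtained scale-free tuning for uncensored log-concave errors by exponentiating the average negative log-likelihood. The likelihood also becomes log-concave in $(\beta/\sigma,1/\sigma)$ (Burridge, 1981). A penalty on $\beta$ is not convex in those coordinates, however, so one must penalize $\beta/\sigma$ instead (Städler et al., 2010).

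For censored data the standard convex criterion is Gehan's pairwise loss (Fygenson and Ritov, 1994; Jin et al., 2003). Cai et al. (2009) and Suder and Molstad (2022) studied its penalized forms. It does not estimate $\sigma$. Other losses can be adapted to censoring if the censoring law is known or estimated (Jonkers et al., 2026). The hazard-based scores of Dawid and Musio (2014) do not need that law, but they need not be convex in the parameters.

This leaves a question that does not seem to have been studied: *which losses are jointly convex in $(\beta,\sigma)$ and Fisher consistent whatever the censoring law?* Theorem 1 shows that no nontrivial one-subject loss qualifies, without any smoothness or equivariance assumption on the loss. Theorem 2 finds all the losses of a residual difference that qualify, and shows that they can identify $\sigma$ only in the Weibull model. Theorem 3 gives an error bound for the resulting network-penalized estimator.

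The new loss draws on several known ideas. These are the check function (Koenker and Bassett, 1978), pairwise differencing (Honoré and Powell, 1994), and scale estimation from quantiles of differences (Rousseeuw and Croux, 1993; Boudt et al., 2011). Its consistency reflects the fact that the win ratio is free of censoring under proportional hazards (Oakes, 2016). The proof of Theorem 3 uses the localization method of van de Geer (2008). Wang et al. (2020) obtained scale-free tuning from a pairwise loss for uncensored data.

Section 2 fixes the model and the definitions. Section 3 contains the three theorems, Section 4 discusses computation, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Mathematical background

### 2.1 The log-linear AFT model

Let
$$\log T_i=x_i^\top\beta^*+\sigma^*\varepsilon_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^p$ and $\sigma^*>0$. Given censoring times $C_i\in(0,\infty]$, we observe $x_i$, $y_i=\min(\log T_i,\log C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Write $f$, $S$ and $h=f/S$ for the density, survival function and hazard of $\varepsilon_i$. We use two hypotheses throughout.

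- **(A1)** The triples $(x_i,C_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $(x_i,C_i)$.
- **(A2)** The hazard $h$ is positive and smooth on $\mathbb R$, and $q=h'/h$ is positive and nonincreasing.

The Weibull model has $h(t)=e^t$ and $q=1$. Up to an affine change of the error, it is the only model with constant $q$. The log-logistic model has $q(t)=1/(1+e^t)$. In the log-normal model $q(t)=E[\varepsilon-t\mid\varepsilon>t]$, which is also positive and decreasing.

Under (A2), $h$ is increasing, and
$$h(t-u)\le h(t)e^{-q(0)u}\quad(t\le0\le u),\qquad S(c)h\le f\le h\quad\text{on }(-\infty,c].\tag{1}$$

### 2.2 Proper losses

Put $\Theta=\mathbb R\times(0,\infty)$, and let $\mu$ stand for a linear predictor. We consider two kinds of real-valued losses.

A *one-subject loss* is a Borel function $\phi_\delta(y;\vartheta)$, where $\vartheta=(\mu,\sigma)\in\Theta$. It is *convex* if it is convex in $\vartheta$ for each $(y,\delta)$.

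A *pairwise loss* is a function $\phi_{\delta_1\delta_2}(z,\sigma)$ of two independent subjects, where $z=(y_2-\mu_2)-(y_1-\mu_1)$. Its parameter is $(\mu_1,\mu_2,\sigma)$, and it is *convex* if it is convex in $(z,\sigma)$. Dependence on the residuals through $z$ means that the unit of time is irrelevant.

Fix the log censoring times at arbitrary real values. A loss is *proper*, or Fisher consistent under censoring, if every parameter value has a neighbourhood $U$ such that, for all these censoring times:

1. the loss at any point of $U$ is integrable under any true value in $U$;
2. when the given value is the true one, it minimizes the expected loss over $U$.

The negative log-likelihood is proper. If censoring were excluded, the convex loss $\sigma e^{(y-\mu)/\sigma}-(y-\mu)-\gamma_E\sigma$, with $\gamma_E$ Euler's constant, would be proper in the Weibull model.

We use two standard facts. A convex function is differentiable almost everywhere (a.e.); we set its gradient to zero elsewhere. If a random convex function is integrable at each point of an open set, its gradient has an integrable envelope on compact subsets. Expectation and gradient then commute at points of almost sure differentiability.

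## 3 Inference

### 3.1 One-subject losses

**Theorem 1.** *Under (A2), let $\phi$ be a convex proper one-subject loss. Then $\phi_0(y;\cdot)$ is constant for every $y$, and $\phi_1(y;\cdot)$ is constant for almost every $y$.*

Let $f_\vartheta$ be the density of $\mu+\sigma\varepsilon$. Put $t=(c-\mu)/\sigma$ and $m(t)=t+1/q(t)$, so that $m'\ge1$. Define
$$V(c,\vartheta)=(V_1,V_2)=-\frac1{S(t)}\int_{-\infty}^c\nabla\phi_1(y;\vartheta)f_\vartheta(y)\,dy,\tag{2}$$
and set $K=-V_1$ and $J=V_2+m(t)K$. The proof rests on the following lemma.

**Lemma 1.** *The functions $K$ and $J$ are locally bounded, and:*

*(i) for every $c$, $\nabla\phi_0(c;\cdot)=V(c,\cdot)$ a.e.;*

*(ii) for a.e. $\vartheta$, both functions are locally absolutely continuous in $c$, tend to zero as $c\to-\infty$, and satisfy $\partial_cJ=m'(t)K/\sigma$;*

*(iii) $K\ge0$ and $J\ge0$ a.e.*

**Proof of Theorem 1.** We follow the curves in $\Theta$ on which the hazard at $c$ is constant. Replace $\mu$ by
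$$v=\log h(t)-\log\sigma.$$
This is a smooth change of variables onto $D=\{(c,v,\sigma):0<\sigma e^v<\sup h\}$. Subscripts $c,v,\sigma$ now denote derivatives in these variables, and $q,m$ are evaluated at $t$. Since $t$ depends only on $v+\log\sigma$ and $\mu=c-\sigma t$, we have
$$t_\sigma=\frac1{\sigma q},\qquad \mu_v=-\frac\sigma q,\qquad \mu_\sigma=-m,\qquad \mu_{\sigma\sigma}=-\frac{m'}{\sigma q}.$$

Let $H(c,v,\sigma)=\phi_0(c;\mu,\sigma)$. By Lemma 1(i), $H_v=\sigma K/q$ and $H_\sigma=J$. If $\phi_0(c;\cdot)$ is smooth, convexity gives
$$H_{\sigma\sigma}=(\mu_\sigma,1)\nabla^2\phi_0\,(\mu_\sigma,1)^\top+V_1\mu_{\sigma\sigma}\ge\frac{m'K}{\sigma q}.$$
By mollification, the inequality holds in the sense of distributions for any convex $\phi_0(c;\cdot)$. Since $K\ge0$ and $m'\ge1$, we obtain on $D$
$$J_\sigma\ge\frac K{\sigma q},\qquad J_v=\Big(\frac{\sigma K}q\Big)_\sigma.\tag{3}$$

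Differentiation in $c$ at fixed $\vartheta$ is the operator $\mathcal D=\partial_c+(q/\sigma)\partial_v$, and Lemma 1(ii) says that $\mathcal DJ=m'K/\sigma$. Using (3) and $(\sigma/q)_\sigma=m'/q$, this reduces to $J_c=-K_\sigma$. Hence the distribution
$$\Xi=\frac\sigma q\,\mathcal DK=\Big(\frac{\sigma K}q\Big)_c+K_v$$
satisfies $\Xi_\sigma=J_{vc}-J_{cv}=0$.

We show that $\Xi=0$. Take $\chi(c,v)$ smooth with compact support. The function
$$I(\sigma)=\iint K\Big(\frac\sigma q\chi_c+\chi_v\Big)\,dc\,dv$$
is a.e. constant on the set of $\sigma$ with $\operatorname{supp}\chi\times\{\sigma\}\subset D$. That set is an interval with left endpoint zero.

Choose a smooth compactly supported $\chi_0\ge|\chi_c|+|\chi_v|$ and put $\bar K(\sigma)=\iint\chi_0K$. For small $\sigma$, let $q_0(\sigma)$ be the value of $q$ at the smallest $v$ in the support of $\chi_0$. Then $q\le q_0$ on that support. Integrate the inequality in (3) against $\chi_0$. Because $J$ is nonnegative and locally bounded, we find for small $\sigma_0$ that
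$$\int_0^{\sigma_0}\frac{\bar K(\sigma)}{\sigma q_0(\sigma)}\,d\sigma<\infty.$$
On the other hand, $\int_0^{\sigma_0}d\sigma/(\sigma q_0)=\infty$, because the integrand is $t_\sigma$ and $t\to-\infty$ as $\sigma\to0$. So $\bar K$ has essential infimum zero on $(0,\sigma_0)$. On this range $\sigma/q$ is bounded over the support of $\chi$, so $|I|$ is at most a constant times $\bar K$. Thus $I=0$ for every $\chi$, and $\Xi=0$.

It follows that $K$ does not depend on $c$ at fixed $\vartheta$. By Lemma 1(ii), $K=0$ and then $J=0$, for a.e. $\vartheta$ and all $c$. Hence $V=0$. Lemma 1(i) gives the claim for $\phi_0$, and differentiating (2) in $c$ gives it for $\phi_1$. ∎

The nonconvexity in AFTNet is therefore shared by every informative proper loss that is summed over subjects. In particular, Huber's concomitant loss has no proper convex extension to censored data in these models.

### 3.2 Pairwise losses

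Let $\Lambda(a)=e^a/(1+e^a)$. For $a\in\mathbb R$, define the *shifted Gehan loss*
$$\rho_a(z,\sigma)=\Lambda(a)\,\delta_1(z-a\sigma)_++\{1-\Lambda(a)\}\,\delta_2(a\sigma-z)_+.\tag{4}$$
It is convex and piecewise linear in $(z,\sigma)$. Gehan's loss is $2\rho_0$.

**Theorem 2.** *Assume (A2), and identify losses that differ by a constant depending on $(\delta_1,\delta_2)$.*

*(i) In the Weibull model, the convex proper pairwise losses are exactly the finite-valued mixtures $\int\rho_a\,\nu(da)$, with $\nu$ a nonnegative measure, that satisfy the integrability condition of Section 2.2.*

*(ii) If $q$ is not constant, they are exactly the nonnegative multiples of Gehan's loss.*

Two lemmas are needed. The first shows that censoring only multiplies the derivative of the expected loss by a positive factor.

**Lemma 2.** *In the Weibull model, let $\varepsilon_k$ be censored at $c_k\in(-\infty,\infty]$, and put $\pi_k=P(\varepsilon_k\le c_k)$ for $k=1,2$. Let $Z=\min(\varepsilon_2,c_2)-\min(\varepsilon_1,c_1)$ and*
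$$\mathcal R(u)=E\big[\Lambda(a)\delta_1(Z-u)_++\{1-\Lambda(a)\}\delta_2(u-Z)_+\big].$$
*Then $\mathcal R'(u)=G(u)\{\Lambda(u)-\Lambda(a)\}$, where $G(u)\ge\min(\pi_1,\pi_2)$ for all $u$.*

**Lemma 3.** *Under (A2), let $\phi$ be a convex proper pairwise loss.*

*(i) The function $\phi_{00}$ is constant. After subtracting it, we may write $\phi=\delta_1B_1+\delta_2B_2+\delta_1\delta_2B_{12}$ with $B_1,B_2$ convex.*

*(ii) Put $b_k=\partial_zB_k$ and $u=z/\sigma$. For every $t\in\mathbb R$, in the sense of distributions on $\Theta$,*
$$\nabla B_{12}=\frac\sigma{h(t)}\nabla b_2-\frac\sigma{h(t+u)}\nabla b_1.\tag{5}$$

*(iii) Suppose that $B_{12}$ is constant and that $b_1,b_2$ depend only on $u$, with Stieltjes measures $N_1,N_2$. Then, up to constants,*
$$B_1=\int(z-a\sigma)_+\,N_1(da),\qquad B_2=\int(a\sigma-z)_+\,N_2(da).$$

**Proof of Theorem 2.** We begin with sufficiency. The expectation of (4) is $\sigma^*\mathcal R(u)$, where
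$$u=\{a\sigma+(\mu_2-\mu_2^*)-(\mu_1-\mu_1^*)\}/\sigma^*.$$
By Lemma 2 it is minimized at $u=a$, which is the value at the true parameter. Mixtures inherit this property by Tonelli's theorem.

For a general error law, the events $\{\delta_1=1,Z>0\}$ and $\{\delta_2=1,Z<0\}$ both require $\min(\varepsilon_1,\varepsilon_2)\le\min(c_1,c_2)$. They differ only in which error is smaller, so they have equal probability. Hence Gehan's loss is proper.

For necessity, apply Lemma 3 and use the coordinates $(u,\sigma)$. Equation (5) keeps its form, since it is a linear relation between gradients. Differentiating it in $t$ gives
$$k(t)\nabla b_2=k(t+u)\nabla b_1,\qquad k=q/h.$$
The left side is a gradient, so taking the curl yields $k'(t+u)\,\partial_\sigma b_1=0$. Now $k'=(q'-q^2)/h<0$. Therefore $b_1$, and then $b_2$, depend only on $u$. Their Stieltjes measures $N_1,N_2$ are nonnegative by convexity.

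The $\sigma$-component of (5) now shows that $B_{12}$ depends only on $u$. In the $u$-component, the left side is free of $\sigma$ and the right side is proportional to $\sigma$. Both must vanish. So $B_{12}$ is constant, and
$$N_1(du)=\frac{h(t+u)}{h(t)}\,N_2(du)\qquad\text{for every }t.\tag{6}$$

In the Weibull model, (6) reads $N_1=e^uN_2$. With $\nu=N_1+N_2$ we have $N_1=\Lambda\nu$ and $N_2=(1-\Lambda)\nu$, and Lemma 3(iii) gives (i).

In general, suppose that the support of $N_2$ contains some $u\ne0$. By (6) and continuity, $h(t+u)/h(t)$ does not depend on $t$, so $q(t+u)=q(t)$ for all $t$. A monotone periodic function is constant. Hence, in case (ii), $N_1$ and $N_2$ are concentrated at zero, where (6) gives them equal mass. Lemma 3(iii) completes the proof. ∎

Equation (6) requires a shift of log-time to multiply the hazard by a constant. The Weibull model is thus exceptional here because it is both an AFT and a proportional hazards model. Part (ii) also characterizes Gehan's loss: propriety in the log-normal model alone already forces it.

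### 3.3 Theoretical properties of the penalized estimator

From now on the model is Weibull. Take $a=1$ and $\tau=\Lambda(1)$, and write $\theta=(\beta,\sigma)$ and $r_i=y_i-x_i^\top\beta$. The average of (4) over ordered pairs is
$$\mathcal L_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i\big\{\tau(r_j-r_i-\sigma)_++(1-\tau)(r_j-r_i+\sigma)_+\big\}.$$
We keep the AFTNet penalty, with graph Laplacian $L\succeq0$, $\lambda>0$ and $\alpha\in(0,1]$:
$$\hat\theta\in\operatorname*{argmin}_{\beta\in\mathbb R^p,\ \sigma\ge0}\ \mathcal L_n(\theta)+\lambda\alpha\|\beta\|_1+\lambda(1-\alpha)\beta^\top L\beta.\tag{7}$$
This is a convex quadratic program that is bounded below, so a minimizer exists. An intercept in the model would cancel from it.

**Assumption 3.1 (Sub-Gaussian design).** There are $1\le\kappa_1\le\kappa_2$ such that $E\exp\{b^\top(x_2-x_1)\}\le\exp(\kappa_2^2\|b\|_2^2/2)$ for all $b$. The same bound holds with $\kappa_1$ when $b$ has one nonzero entry.

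**Assumption 3.2 (Spread among the events).** Put $\pi=P(\delta_1=1)$ and
$$\|b\|_E=E\big[\,|b^\top(x_2-x_1)|\ \big|\ \delta_1=\delta_2=1\big].$$
There is $\gamma\in(0,\pi^2/31]$ such that, for all $b$,
$$\frac{\pi^2}{31}\|b\|_E^2+\lambda(1-\alpha)\sigma^*b^\top Lb\ge\gamma\|b\|_2^2.$$

Suppose, for example, that all unit projections of $x_1$ have densities bounded by $A$. Given an event, these densities are at most $A/\pi$, so $\|b\|_E\ge\pi\|b\|_2/(4A)$. Then $\gamma$ can be chosen to depend only on $\pi$ and $A$, whatever the signal and the censoring law. The Laplacian term lets the network supply curvature in directions where the design has none.

**Theorem 3.** *Let Assumptions 3.1 and 3.2 hold, and let $s=\|\beta^*\|_0$, $\eta\in(0,1)$ and $\zeta\in[0,1/2]$. Put*
$$\lambda_0=4\kappa_1\sqrt{\frac{2\log\{4(p+1)/\eta\}}{\lfloor n/2\rfloor}},$$
$$\Delta=2\lambda\alpha\sqrt{s+1}+2\lambda(1-\alpha)\|L\beta^*\|_2+6\kappa_2\zeta\sqrt{\log(1/\zeta)},$$
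*where the last term is zero if $\zeta=0$. Suppose that $\lambda\alpha\ge4\lambda_0$ and $3\Delta\le\gamma$. Then, with probability at least $1-\eta$, every solution of (7) satisfies*
$$\|\hat\theta-\theta^*\|_2\le\frac{3\sigma^*\Delta}\gamma,$$
*even after up to $\zeta n$ of the outcomes $(y_i,\delta_i)$ have been replaced by arbitrary values.*

Put $w=(\theta-\theta^*)/\sigma^*=(b,d)\in\mathbb R^p\times\mathbb R$ and $\xi_{ij}=(x_j-x_i,1)$. Let $U_n$ denote the average over ordered pairs. By (4), for the uncorrupted data,
$$\{\mathcal L_n(\theta)-\mathcal L_n(\theta^*)\}/\sigma^*=U_n\,g_{ij}(\xi_{ij}^\top w),$$
where $g_{ij}(0)=0$ and all slopes of $g_{ij}$ lie in $[-\tau,1-\tau]$. The next two lemmas control the mean and the fluctuations of this average.

**Lemma 4 (Curvature).** *If $\|w\|_2\le1$, then $Eg_{12}(\xi_{12}^\top w)+\lambda(1-\alpha)\sigma^*b^\top Lb\ge\gamma\|w\|_2^2$.*

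**Lemma 5 (Uniform deviation).** *Let $\tilde g_{ij}$ be $1$-Lipschitz functions that vanish at zero and are obtained from subjects $i,j$ by a common rule. For any $R_1>0$, with probability at least $1-\eta/2$,*
$$\sup_{\|w\|_1\le R_1}\big|U_n\tilde g_{ij}(\xi_{ij}^\top w)-E\tilde g_{12}(\xi_{12}^\top w)\big|\le\lambda_0R_1.$$

**Proof of Theorem 3.** Put $R_2=3\Delta/\gamma\le1$ and $R_1=3\Delta R_2/(\lambda\alpha)$. We work on the convex set
$$\mathcal B=\{w:\|w\|_2\le R_2,\ \|w\|_1\le R_1\}.$$

First consider corruption, with $\zeta>0$. It affects a fraction at most $2\zeta$ of the pairs. The corrupted slopes also lie in $[-\tau,1-\tau]$, so each affected increment changes by at most $|\xi_{ij}^\top w|$. With $M=\kappa_2R_2\sqrt{2\log(1/\zeta)}$, the total change is at most
$$2\zeta M+U_n(|\xi_{ij}^\top w|-M)_+.\tag{8}$$
Since $x_2-x_1$ is symmetric, the law of $|\xi_{12}^\top w|$ is unchanged when $d$ is given an independent random sign. Hence, on $\mathcal B$,
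$$P(|\xi_{12}^\top w|>u)\le2\exp\{-u^2/(2\kappa_2^2R_2^2)\}.$$
Integrating over $u>M$ gives $E(|\xi_{12}^\top w|-M)_+\le2\zeta M$. By Lemma 5, with probability at least $1-\eta/2$, (8) is at most $6\kappa_2\zeta\sqrt{\log(1/\zeta)}\,R_2+\lambda_0R_1$ throughout $\mathcal B$.

Next, the increment of the penalty, divided by $\sigma^*$, is at least
$$\lambda\alpha\big(\|w\|_1-2\sqrt{s+1}\,\|w\|_2\big)+\lambda(1-\alpha)\big(\sigma^*b^\top Lb-2\|L\beta^*\|_2\|w\|_2\big).$$

Let $F(w)$ be the increment of the whole criterion in (7), divided by $\sigma^*$. Combine the bounds above with Lemma 4 and with Lemma 5 for $g_{ij}$. With probability at least $1-\eta$, for all $w\in\mathcal B$,
$$\begin{aligned}F(w)&\ge\gamma\|w\|_2^2+\lambda\alpha\|w\|_1-\Delta R_2-2\lambda_0R_1\\&\ge\gamma\|w\|_2^2+\lambda\alpha\|w\|_1-\tfrac52\Delta R_2.\end{aligned}$$
On the boundary of $\mathcal B$, one of the first two terms equals $3\Delta R_2$. Thus $F>0$ there. Since $F$ is convex and $F(0)=0$, all its minimizers lie in $\mathcal B$. ∎

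Take $\lambda\alpha=4\lambda_0$, fix $\gamma,\kappa_1,\eta$, and suppose that the first term of $\Delta$ dominates. The bound is then of order $\sigma^*\sqrt{(s+1)\log p/n}$, and it applies as soon as $(s+1)\log p/n$ is below a constant.

Theorem 1 of Angelini et al. (2024) has a similar form, with $R\lambda_{\max}(L)$ in place of $\|L\beta^*\|_2$, where $R\ge\|\theta^*\|_1$. Theorem 3 needs neither this radius, nor bounded log-times, nor a positive definite expected Hessian within distance $2R$ of $\theta^*$.

Removing the last condition matters, because it fails for uncensored data. There the expected negative log-likelihood at $(\beta^*,\sigma)$ is $\log\sigma+\gamma_E\sigma^*/\sigma+\Gamma(1+\sigma^*/\sigma)$. Its second derivative at $\sigma=3\sigma^*$ is approximately $-0.58/\sigma^2$.

## 4 Numerical implementation

With a slack variable for each positive part and absolute value, (7) can be passed to a quadratic programming solver. For $\alpha=1$ it is a linear program.

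First-order methods need not enumerate the pairs. Put
$$\omega_{ij}=\delta_i\big[\tau1\{r_j-r_i>\sigma\}+(1-\tau)1\{r_j-r_i>-\sigma\}\big],$$
and let $n_\pm$ count the pairs $i\ne j$ with $\delta_i=1$ and $r_j-r_i>\pm\sigma$. A subgradient of $\mathcal L_n$ is
$$\frac1{n(n-1)}\Big(\sum_{i\ne j}\omega_{ij}(x_i-x_j),\ \ (1-\tau)n_--\tau n_+\Big).$$
Sorting the residuals gives $n_\pm$ and the row and column sums of $(\omega_{ij})$, so the cost is $O(np+n\log n)$. The last component shows that a positive $\hat\sigma$ is a point where $n_+/n_-$ crosses $1/e$.

The level $\lambda\alpha=4\lambda_0$ involves only $n$, $p$, $\eta$ and $\kappa_1$. If all covariates are bounded by $\tau_x$ in absolute value, one may take $\kappa_1=\max(1,\sqrt2\,\tau_x)$. The constants have not been optimized.

## 5 Conclusions

Under unknown censoring, joint convexity and Fisher consistency are incompatible for informative one-subject losses. Among losses of a residual difference, both properties can hold together with identification of the scale exactly in the Weibull model. The resulting estimator keeps the AFTNet penalty, and its error bound applies to every solution of the convex program that defines it.

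Theorems 1 and 2 do not cover losses that use the two residuals separately, or criteria that couple more subjects. For instance, if $\ell$ is the Weibull log-likelihood and $n_e\ge1$ is the number of events, then
$$e^{-\ell/n_e}=\sigma\exp\Big\{\frac1{n_e}\sum_i\big(e^{r_i/\sigma}-\delta_ir_i/\sigma\big)\Big\}$$
is convex, being the perspective of a convex function. Without censoring this is the criterion of van de Geer et al. (2025). It is not an average of one-subject or pairwise terms, and it lacks the bounded slopes used in Theorem 3.

We leave open whether convex proper losses involving a fixed number of subjects can identify the scale in the log-normal or log-logistic model. We make no efficiency claim for (7), and its empirical comparison with AFTNet remains to be done.

## Appendix (Proofs of technical lemmas)

**Proposition 1** (Ledoux and Talagrand, 1991, Theorem 4.12). *Let $\epsilon_k$ be independent random signs, and let $\varphi_k$ be $1$-Lipschitz with $\varphi_k(0)=0$. For bounded $\mathcal T\subset\mathbb R^N$ and convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$,*
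$$E\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_k\epsilon_k\varphi_k(t_k)\Big|\Big)\le E\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_k\epsilon_kt_k\Big|\Big).$$

**Proof of Lemma 1.** Fix $\vartheta_0$ and $c_0$. In the neighbourhood $U$ of $\vartheta_0$, choose $\vartheta'$ with a strictly larger scale. By (1),
$$(1+|y|)f_\vartheta(y)\le\text{const}\cdot f_{\vartheta'}(y)$$
for $y\le c_0$ and $\vartheta$ near $\vartheta_0$. The integrable envelope of $\nabla\phi_1$ now shows that $V$ is locally bounded and that $(1+|c|)V\to0$ as $c\to-\infty$. Since $|m(t)|\le|t|+1/q(0)$ for $t\le0$, both $K$ and $J$ tend to zero.

Fix $c$. By Fubini's theorem, for a.e. $\vartheta$ the loss is almost surely differentiable at $\vartheta$. The first-order condition at this true value is
$$\int_{-\infty}^c\nabla\phi_1(y;\vartheta)f_\vartheta(y)\,dy+S(t)\nabla\phi_0(c;\vartheta)=0,$$
which is (i).

By (2), $V$ is locally absolutely continuous in $c$, and
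$$\partial_cV=\frac{h(t)}\sigma W,\qquad W=V-\nabla\phi_1(c;\vartheta).$$
By (i), the locally integrable fields $V$ and $W$ are gradients in $\vartheta$ for each $c$. Hence $\partial_cV$ and $W$ have zero curl in $\vartheta$, as distributions. It follows that $W$ is a.e. parallel to
$$\nabla\log\{h(t)/\sigma\}=-\frac{q(t)}\sigma\,\big(1,m(t)\big).$$
Thus $\partial_cV_2=m(t)\partial_cV_1$, which gives $\partial_cJ=m'(t)K/\sigma$. This proves (ii).

Both $\partial_\mu\phi_0$ and $\partial_\mu\phi_1$ are nondecreasing in $\mu$. So, for a.e. $(\mu_0,\sigma)$ and a.e. $\mu>\mu_0$,
$$V_1(c,\mu_0,\sigma)\le V_1(c,\mu,\sigma)\le-\frac1{S((c-\mu)/\sigma)}\int_{-\infty}^c\partial_\mu\phi_1(y;\mu_0,\sigma)f_{\mu,\sigma}(y)\,dy.$$
Let $\mu\to\infty$. By (1), $f_{\mu,\sigma}$ tends to zero on $(-\infty,c]$ and is dominated there by a multiple of $f_{\mu_0,\sigma}$. The right side therefore tends to zero, so $K\ge0$. By (ii), $J$ is nondecreasing in $c$ with limit zero at $-\infty$, so $J\ge0$. ∎

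**Proof of Lemma 2.** The variables $e^{\varepsilon_1}$ and $e^{\varepsilon_2-u}$ are independent exponentials with rates $1$ and $e^u$. Their minimum has rate $1+e^u$ and is independent of which variable attains it.

Up to null sets, $\{\delta_1=1,Z>u\}$ is the event that the first variable is the smaller and lies below $\min(e^{c_1},e^{c_2-u})$. Likewise, $\{\delta_2=1,Z<u\}$ is the event that the second is the smaller and lies below the same level. Their probabilities are $G(u)\{1-\Lambda(u)\}$ and $G(u)\Lambda(u)$, where
$$G(u)=1-\exp\big[-\min\{(1+e^u)e^{c_1},(1+e^{-u})e^{c_2}\}\big].$$
Since $\pi_k=1-\exp(-e^{c_k})$, we have $G(u)\ge\min(\pi_1,\pi_2)$. Finally,
$$\mathcal R'(u)=G(u)\big[-\Lambda(a)\{1-\Lambda(u)\}+\{1-\Lambda(a)\}\Lambda(u)\big]=G(u)\{\Lambda(u)-\Lambda(a)\}.\qquad∎$$

**Proof of Lemma 3.** Take both true locations equal to zero, and let $f_\sigma$ be the density of $\sigma\varepsilon$. For a.e. $\sigma$, the gradients $\psi_{jk}(z)=\nabla\phi_{jk}(z,\sigma)$ exist for a.e. $z$. Fix such a $\sigma$ as the true scale, and put $S_k=S(c_k/\sigma)$. For a.e. $z=c_2-c_1$, the first-order condition is
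$$\begin{aligned}0={}&S_1S_2\psi_{00}(z)+S_2\int_z^\infty\psi_{10}(z')f_\sigma(c_2-z')\,dz'+S_1\int_{-\infty}^z\psi_{01}(z')f_\sigma(c_1+z')\,dz'\\&+\int_{-\infty}^{c_1}\!\int_{-\infty}^{c_2}\psi_{11}(y_2-y_1)f_\sigma(y_1)f_\sigma(y_2)\,dy_2\,dy_1.\end{aligned}\tag{9}$$

(i) Let $c_1,c_2\to-\infty$ with $z$ fixed. By (1) and dominated convergence, the three integrals tend to zero. Hence $\psi_{00}=0$ a.e., and $\phi_{00}$ is constant. After subtracting it, $B_1=\phi_{10}$ and $B_2=\phi_{01}$.

(ii) Apply $\partial_{c_1}\partial_{c_2}$ to (9) in the sense of distributions. With $f_k=f_\sigma(c_k)$, we get
$$f_1S_2\,\partial_z\psi_{10}-S_1f_2\,\partial_z\psi_{01}+f_1f_2(\psi_{11}-\psi_{10}-\psi_{01})=0.$$
The gradients are locally bounded, so this also holds as a distribution in $(c_1,c_2,\sigma)$. Divide by $f_1f_2$ and put $t=c_1/\sigma$ to obtain (5). It holds for each $t$ because $t$ enters only through smooth coefficients.

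(iii) The convex functions $B_k$ have affine minorants, and $y_1,y_2$ are integrable by (1). Hence $\delta_1B_1$ and $\delta_2B_2$ are separately integrable near the true parameter, and so are their gradients. Equation (9) becomes $E\delta_1\nabla B_1+E\delta_2\nabla B_2=0$.

As $c_2\to-\infty$ with $c_1$ fixed, the second term tends to zero by dominated convergence. Subtracting the cases $c_1=0$ and $c_1=1$ gives
$$E\big[1\{0<\log T_1\le1\}\,\nabla B_1(y_2-\log T_1,\sigma)\big]\longrightarrow0.\tag{10}$$

Now $B_1(z,\sigma)=B_1(0,\sigma)+\sigma\int_0^{z/\sigma}b_1$. As a function of $u$, its gradient has differential $(1,-u)N_1(du)$, so both components are monotone on $u<0$. In (10) we have $y_2-\log T_1\le c_2$, so both limits at $-\infty$ must be zero. Therefore, a.e.,
$$\nabla B_1=\int_{a<z/\sigma}(1,-a)\,N_1(da).$$
This gives the formula for $B_1$. Exchanging the two subjects gives the formula for $B_2$. ∎

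**Proof of Lemma 4.** Put $\Psi(u)=e^{-u}-1+u$ for $u\ge0$. This function is convex and increasing, and $\Psi(u)\ge\min(u,1)^2/3$. Since $|(\log\Lambda')'|\le1$, we have $\Lambda'(1+u)\ge\tau(1-\tau)e^{-|u|}$. Condition on the covariates and censoring times. Lemma 2 with $a=1$ then gives
$$\mathcal R(1+u)-\mathcal R(1)\ge\pi_1\pi_2\,\tau(1-\tau)\Psi(|u|).$$
Here $\pi_1\pi_2$ is the conditional expectation of $\delta_1\delta_2$. Taking expectations and using Jensen's inequality,
$$Eg_{12}(\xi_{12}^\top w)\ge\pi^2\tau(1-\tau)\,\Psi\Big(E\big[|\xi_{12}^\top w|\ \big|\ \delta_1=\delta_2=1\big]\Big).$$

Given $\delta_1=\delta_2=1$, the variable $X=b^\top(x_2-x_1)$ is symmetric. Under this conditional law,
$$E|X+d|=E\max(|X|,|d|)\ge\max(\|b\|_E,|d|).$$
As $\tau(1-\tau)>6/31$, we conclude that
$$Eg_{12}(\xi_{12}^\top w)\ge\frac{\pi^2}{31}\min\big\{2,\ \|b\|_E^2+d^2\big\}.$$
The claim follows from Assumption 3.2 and $\|w\|_2\le1$. ∎

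**Proof of Lemma 5.** Let $Q$ be the supremum and $N=\lfloor n/2\rfloor$. As in Hoeffding (1963), $U_n$ is the average over permutations of means over $N$ disjoint, hence independent, pairs. For $u>0$, Jensen's inequality, symmetrization and Proposition 1 give
$$Ee^{uQ}\le E\exp\Big(4uR_1\Big\|\frac1N\sum_{k=1}^N\epsilon_k\xi_{2k-1,2k}\Big\|_\infty\Big)\le2(p+1)\exp\Big(\frac{8u^2R_1^2\kappa_1^2}N\Big).$$
The last step uses that every coordinate of $\epsilon_k\xi_{2k-1,2k}$ is sub-Gaussian with parameter $\kappa_1$. Markov's inequality, optimized over $u$, yields
$$P(Q>\lambda_0R_1)\le2(p+1)\exp\{-N\lambda_0^2/(32\kappa_1^2)\}=\eta/2.\qquad∎$$
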